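\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\LL}{\operatorname{L}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\ol}{\overline}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Id}{\operatorname{Id}}

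\begin{document}

\title[Fourth Moment Theorems for holomorphic sections]{Fourth Moment Theorems
for holomorphic sections in high dimension under a lower curvature bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Fourth Moment Theorem in which holomorphy and a curvature bound
replace the chaos assumption. Let $s$ be any $L^2$-normalized holomorphic
section of a positive line bundle over a compact complex manifold of dimension
$n\geq4$. Assume that the K\"ahler metric defined by the bundle has holomorphic
sectional curvature at least $-\kappa$, where $\kappa\geq0$. Then the value of
$s$ at a uniform random point, with a uniform phase, is within
$C(\int|s|^4-2+C(1+\kappa)/n)$ of the standard complex Gaussian in total
variation, where $C$ is universal. Bounds of the same form hold for the entropy
and for each absolute moment of order $p>2$. They hold with a square root for
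$0<p<2$ and for the logarithmic mean. Up to an error of order $(1+\kappa)/n$,
the Gaussian is thus extremal for all these functionals. For the fourth moment,
neither the order $1/n$, the linear rate nor the range $\kappa=o(n)$ can be
improved.
\end{abstract}
\maketitle

\section{Introduction}

For certain classes of random variables, closeness to the Gaussian law can be
read off from the second and fourth moments alone. Nualart and
Peccati~\cite{NuP} found this phenomenon for multiple Wiener--It\^o integrals of
a fixed order. Nourdin and Peccati~\cite{NP09,NP15} quantified it by Stein's
method and identified the optimal rate in total variation. Ledoux~\cite{Le} and
Azmoodeh, Campese and Poly~\cite{ACP} traced it to the spectral theory of Markov
diffusion generators, and Campese~\cite{Ca} developed that theory for complex
eigenfunctions and complex Gaussian targets. More recently, Chen, Chen and
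Liu~\cite{CCL} obtained the optimal total variation rate on each fixed complex
Wiener chaos. Galatan~\cite{Gal} showed that the Gaussian is extremal on Wiener
chaos for every absolute moment of order $p\geq1$.

These results need either an underlying Gaussian space or a \emph{chaos}
assumption, which requires the square of the eigenfunction to have a short
finite spectral expansion. Campese was motivated by spin random fields, which
are sections of line bundles, and he suggested that holomorphy might supply
tools that the real theory lacks. Holomorphic sections are indeed eigenfunctions
of a complex Markov diffusion generator, but in general they are not chaotic.
Riemann's theta function already fails to be.

In this paper, we show that a Fourth Moment Theorem holds for them nevertheless.
Let $M$ be a compact K\"ahler manifold of complex dimension $n\geq4$ whose
K\"ahler form is the curvature of a line bundle $\cL$, and let $\mu$ be its
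normalized volume. Assume that the holomorphic sectional curvature is at least
$-\kappa$, with $\kappa\geq0$, and put $\eps=(3+\kappa)/(n-3)$. Let $s$ be a
holomorphic section of $\cL$ with $\int|s|^2d\mu=1$, and let $F$ be its value at
a random point, with a uniform phase. The section itself is deterministic and
arbitrary. Our main result, Theorem~\ref{thm:main}, gives
\begin{equation}\label{eq:intro}
 \dtv(F,Z)\leq C\Big(\int_M|s|^4\,d\mu-2+C\eps\Big),
\end{equation}
where $Z$ is a standard complex Gaussian and $C$ is a universal constant. It
also shows that the fourth moment can be replaced by any absolute moment of
positive order $p\neq2$, by the entropy or by the logarithmic mean. The constant
then depends on $p$, and for $p<2$ and the logarithmic mean the left hand side
is squared. In particular, in high dimension no holomorphic section is
noticeably flatter than a Gaussian. For instance, with $\gamma$ denoting Euler's
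constant,
\begin{equation}\label{eq:explicit}
\begin{aligned}
 \int_M|s|^4\,d\mu&\geq2(1-\eps),&
 \int_M|s|^2\log|s|^2\,d\mu&\geq1-\gamma-\eps,\\
 \int_M|s|\,d\mu&\leq\frac{\sqrt\pi}{2}\Big(1+\frac\eps4\Big),\qquad&
 \int_M\log|s|^2\,d\mu&\leq-\gamma+\eps .
\end{aligned}
\end{equation}
One can take $\kappa=0$ for homogeneous polynomials of any degree, for
multilinear forms on products of spheres and for theta functions. One can take
$\kappa=1$ for all large powers of any positive line bundle. If $n>6+\kappa$, we
also obtain a Wasserstein bound for vectors of orthonormal sections. For each
$\eta>0$, the Fourth Moment Theorem is false if one only assumes
$\kappa\leq\eta n$.

The main ingredient is an exact integral identity with an arbitrary weight
(Theorem~\ref{thm:identity}), in which curvature enters only through the
holomorphic sectional curvature. A constant weight yields a substitute for the
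spectral inequality of~\cite{ACP,Ca}. A second choice of weight handles general
moments. A third gives the linear rate in~\eqref{eq:intro}, in combination with
an iteration of Stein's equation, an idea we take from~\cite{NP15}.

Let us mention further related work. Stein's method was applied to values of
Laplace eigenfunctions by Meckes~\cite{Me}, whose bound involves the
fluctuations of the gradient rather than a moment. Unweighted quartic identities
for holomorphic forms on hyperbolic surfaces underlie the eigenvalue bounds of
Bonifacio~\cite{Bo} and of Kravchuk, Maz\'a\v c and Pal~\cite{KMP}. Their flat
counterpart is a self-duality in the lowest Landau level (see~\cite{Ha}). For
$n=1$, constant curvature and constant weight, our identity is of this type. On
flat tori, the normalized fourth moment is known as the Abrikosov ratio, and we
refer to~\cite{DS,Ab} for recent results on its sharp values. Norms of
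\emph{random} sections are studied in~\cite{SZ}. The opposite extremal problem,
that of the most concentrated sections, was solved on projective space by Lieb
and Solovej~\cite{LS}. We are not aware of an earlier Fourth Moment Theorem for
holomorphic sections on general K\"ahler manifolds.

Section~\ref{s:prelim} fixes notation and collects background material. In
Section~\ref{s:gamma} we set up the $\Gamma$-calculus and prove the weighted
identity. Section~\ref{s:main} contains the main results, their proofs and the
examples showing optimality.

\section{Preliminaries}\label{s:prelim}

\subsection{Positive line bundles}

Let $M$ be a compact connected complex manifold of dimension $n$, and let $\cL$
be a holomorphic line bundle over $M$ with a smooth Hermitian metric. For a
local holomorphic frame $e$, write $|e|^2=\exp(-\varphi)$. We assume that
$g_{j\bar k}=\partial_{z_j}\partial_{\bar z_k}\varphi$ is positive definite, and
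give $M$ this K\"ahler metric. Its volume, normalized to have mass one, is
denoted by $\mu$, and $\int v$ stands for $\int_Mv\,d\mu$.

At the center of holomorphic normal coordinates, the curvature tensor is
$R_{i\bar jk\bar l}=-\partial_{z_k}\partial_{\bar z_l}g_{i\bar j}$. The
\emph{holomorphic sectional curvature} of a unit vector $\xi$ is
$R_{i\bar jk\bar l}\,\xi_i\ol{\xi_j}\xi_k\ol{\xi_l}$, where, as always below,
repeated indices are summed. It equals $2/q$ for $\mathcal O(q)$ over $\CP^n$
with the Fubini--Study metric. Replacing $\cL$ by $\cL^{k}$ divides it by $k$.

\medskip
\noindent\textbf{Standing assumption.} We have $n\geq4$, and all holomorphic
sectional curvatures are at least $-\kappa$, where $\kappa\geq0$. We put
\[
 \eps=\frac{3+\kappa}{n-3},\qquad \beta=1-\frac3n\in[1/4,1),
 \qquad\text{so that}\quad \beta\eps=\frac{3+\kappa}{n}.
\]

Subscripts on a function or a section denote covariant derivatives in a unitary
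frame, taken from left to right. Products such as $s_k\ol{s_l}$ are formed with
the metric of $\cL$. A holomorphic section $s$ satisfies $s_{\bar j}=0$ and
\begin{equation}\label{eq:comm}
 s_{i\bar j}=-\delta_{ij}s,\qquad s_{ik}=s_{ki},\qquad
 s_{ik\bar l}=-\delta_{il}s_k-\delta_{kl}s_i+R_{i\bar jk\bar l}\,s_j .
\end{equation}
Indeed, in the frame $e$ we have
$s_i=\partial_{z_i}s-(\partial_{z_i}\varphi)s$ and
\[
 s_{ik}=\partial_{z_k}s_i-(\partial_{z_k}\varphi)s_i
 -g^{j\bar m}(\partial_{z_k}g_{i\bar m})s_j,
\]
and it suffices to differentiate these expressions at the center of normal
coordinates. We call $s$ \emph{normalized} if $\int|s|^2=1$. For a $(1,0)$-form
$V$ of class $\mathcal C^1$ we write $\dv V=V_{l\bar l}$. By Stokes' theorem,
$\int\dv V=0$.

\subsection{The complex normal distribution and its moments}

Throughout, $Z\sim C\mathcal N_1(0,1)$ has density $\pi^{-1}\exp(-|z|^2)$, and
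$T,T'$ are independent standard exponential variables. Thus $|Z|^2$ has the law
of $T$. For real $a\geq0$ we write $a!=\E[T^a]$. If $v$ is smooth and $v'$ has
polynomial growth, then
\begin{equation}\label{eq:ibp}
 \E[v'(T)]=\E[v(T)]-v(0).
\end{equation}
To treat all moments at once, we use the convex functions
\[
 \Phi_0(x)=-\log x,\qquad \Phi_1(x)=x\log x,\qquad
 \Phi_a(x)=\frac{x^a}{a(a-1)}\quad(a>0,\ a\neq1).
\]
They all satisfy $\Phi_a''(x)=x^{a-2}$.

\begin{definition}
For $p\geq0$, the \emph{moment defect of order $p$} of a normalized holomorphic
section $s$ is
\[
 \Delta_p(s)=\int\Phi_{p/2}(|s|^2)-\E[\Phi_{p/2}(|Z|^2)].
\]
\end{definition}

For example,
\begin{align*}
 \Delta_0(s)&=-\int\log|s|^2-\gamma,&
 \Delta_1(s)&=4\Big(\frac{\sqrt\pi}2-\int|s|\Big),\\
 \Delta_2(s)&=\int|s|^2\log|s|^2-(1-\gamma),&
 \Delta_4(s)&=\frac12\Big(\int|s|^4-2\Big).
\end{align*}
The first of these is finite, since $\log|s|$ is integrable. We also set
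\[
 \psi_a(t)=\E[\Phi_a(tT)],\qquad B_a(t)=\psi_a(t)-\psi_a(1)-\psi_a'(1)(t-1).
\]
We write $C$ for universal constants and $c_a,C_a$ for positive constants that
depend only on the subscript. Their values may change from line to line. As
$B_a''(t)=a!\,t^{a-2}$ and $B_a(1)=B_a'(1)=0$, we have for all $t\geq0$ that
\begin{equation}\label{eq:bregman}
 B_a(t)\geq c_a\,m(t),\qquad\text{where } m(t)=\min\{(t-1)^2,|t-1|\}.
\end{equation}

\subsection{Stein's method for circularly symmetric laws}

Let $\dtv$ be the total variation distance, that is, the supremum over Borel
sets of the difference of the probabilities. Let $\mathcal B$ be the space of
smooth real functions on $[0,\infty)$ that are bounded together with all their
derivatives. If the law of a complex random variable $F$ is rotation invariant,
then
\begin{equation}\label{eq:tvradial}
 \dtv(F,Z)=\dtv(|F|^2,T)
 =\sup_{h\in\mathcal B,\ 0\leq h\leq1}\big|\E[h(|F|^2)]-\E[h(T)]\big|.
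\end{equation}
We therefore only need the classical Stein equation of the exponential law.

\begin{lemma}\label{lem:stein}
For $g\in\mathcal B$, the functions
\[
 Pg(x)=\E[g(x+T)],\qquad\theta_g=Pg(0)-Pg,\qquad f_g(x)=\theta_g(x)/x
\]
belong to $\mathcal B$ and satisfy
\[
 Pg-(Pg)'=g,\qquad\theta_g'=g-Pg,\qquad\theta_g'-\theta_g=g-\E[g(T)].
\]
If $|g|\leq1$, then $|\theta_g|\leq2$, $|\theta_g'|\leq2$ and
\[
 |Pf_g(x)|\leq\frac4{1+x},\qquad|(Pf_g)'(x)|\leq\frac8{1+x}.
\]
\end{lemma}

\begin{proof}
The identities follow from~\eqref{eq:ibp}, and
$f_g(x)=\int_0^1\theta_g'(rx)\,dr$ shows that $f_g\in\mathcal B$. If $|g|\leq1$,
the bounds on $\theta_g$ and $\theta_g'$ are clear, and they give
$|f_g(x)|\leq2\min\{1,1/x\}\leq4/(1+x)$. This decreasing bound is inherited by
$Pf_g$. Finally, $(Pf_g)'=Pf_g-f_g$.
\end{proof}

\section{Holomorphic sections and complex Markov diffusion generators}
\label{s:gamma}

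Let $X$ be the unit circle bundle of the dual of $\cL$. We equip it with the
probability measure that projects to $\mu$ and is uniform on the fibres. A
section $s$ defines a random variable $F$ on $X$ by $F(\ell)=\ell(s(x))$, for
$\ell$ in the fibre over $x$. Its law is rotation invariant, and $|F|=|s|$. With
the horizontal derivatives given by the Chern connection,
\[
 \LL G=\frac1{2n}\big(G_{k\bar k}+G_{\bar kk}\big)
\]
is a symmetric Markov diffusion generator on $X$. Its carr\'e du champ, in the
sesquilinear convention of~\cite{Ca}, is
\[
 \Gamma(G,G')=\frac1{2n}\big(G_k\ol{G'_k}+G_{\bar k}\ol{G'_{\bar k}}\big).
\]
For real functions $v,v'$ on $M$, these formulas become
$\LL v=v_{k\bar k}/n$ and $\Gamma(v,v')=\re(v_k\ol{v'_k})/n$, and we have
$\int\Gamma(v,v')=-\int v\LL v'$. We abbreviate $\Gamma(v)=\Gamma(v,v)$.

From now on $s$ is holomorphic. By~\eqref{eq:comm}, $\LL F=-F/2$ and
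$\Gamma(\ol F,F)=0$. We will work with the two smooth functions
\[
 u=|s|^2\qquad\text{and}\qquad
 \tau=\Gamma(F,-\LL^{-1}F)=\frac{s_k\ol{s_k}}n
\]
on $M$. From $u_k=s_k\ol s$ and $u_{k\bar l}=s_k\ol{s_l}-\delta_{kl}u$ we get
\begin{equation}\label{eq:basic}
 \LL u=\tau-u,\qquad\Gamma(u)=u\tau,\qquad\int\tau=\int u.
\end{equation}
Functions of two variables $(x,t)\in[0,\infty)^2$ are always evaluated at
$(u,\tau)$ when they appear in an integral over $M$.

\begin{lemma}\label{lem:first}
Let $f\in\mathcal C^1([0,\infty)^2)$ be real and $\theta(x,t)=xf(x,t)$. Then
\[
 \int(\tau\,\partial_x\theta-\theta)=-\int\partial_tf\;\Gamma(\tau,u).
\]
\end{lemma}

\begin{proof}
Expand $\int\big(f(u,\tau)\LL u+\Gamma(f(u,\tau),u)\big)=0$ by the chain rule
and~\eqref{eq:basic}.
\end{proof}

\begin{example}[Polynomials]\label{ex:poly}
Let $M=\CP^{n_1}\times\dots\times\CP^{n_r}$ and
$\cL=\mathcal O(q_1,\dots,q_r)$, with $q_j\geq1$ and the Fubini--Study metrics.
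Then $n=n_1+\dots+n_r$, and we can take $\kappa=0$. Sections are
multihomogeneous polynomials $Q$, and $F$ has the law of $Q(\xi_1,\dots,\xi_r)$,
where the $\xi_j$ are independent and uniform on the unit spheres of
$\C^{n_j+1}$. If all $n_j$ and $q_j$ equal one, $F$ is a multiple of the overlap
of an arbitrary $n$-qubit state with a random product state.
\end{example}

\begin{example}[Theta functions]\label{ex:theta}
Let $M=\C^n/\Lambda$ be a principally polarized abelian variety, so that
$\im\langle\cdot,\cdot\rangle$ is integral and unimodular on $\Lambda$. The
metric is flat. Up to a phase, the polarizing bundle has a single normalized
section. It satisfies $u(z)=|\vartheta(z)|^2e^{-\pi|z|^2}$, where $\vartheta$ is
entire and
\[
 \vartheta(z+\lambda)=\alpha_\lambda
 e^{\pi\langle z,\lambda\rangle+\pi|\lambda|^2/2}\vartheta(z),
 \qquad|\alpha_\lambda|=1,\quad\lambda\in\Lambda.
\]
Continuing the Fourier series of $u$ analytically gives
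\[
 \vartheta(z)\ol{\vartheta(z')}e^{-\pi\langle z,z'\rangle}
 =\sum_{\lambda\in\Lambda}\widehat u(\lambda)
 e^{\pi\langle z,\lambda\rangle-\pi\langle\lambda,z'\rangle}.
\]
Replacing $z$ by $z+\lambda$ and comparing coefficients, we find
$|\widehat u(\lambda)|=e^{-\pi|\lambda|^2/2}$. Hence
\begin{equation}\label{eq:theta}
 \int|s|^4=\sum_{\lambda\in\Lambda}e^{-\pi|\lambda|^2}.
\end{equation}
No Fourier coefficient of $|F|^2$ vanishes, so $F$ is not chaotic in the sense
of~\cite[Definition 4.1]{Ca}.
\end{example}

The next identity takes over the role of the chaos assumption. Let $H$ denote
the holomorphic sectional curvature in the direction
$(\ol{s_1},\dots,\ol{s_n})$, with $H=0$ where this vector vanishes. Put
$Y=|\tau_k\ol{s_k}|^2/n^2$. Then $H\geq-\kappa$ and, by the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:Y}
 0\leq Y\leq\tau\,\Gamma(\tau).
\end{equation}

\begin{theorem}\label{thm:identity}
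For every holomorphic section $s$ and every real
$W\in\mathcal C^1([0,\infty)^2)$,
\begin{multline}\label{eq:identity}
 \int(\beta W-\tau\,\partial_xW)\,\Gamma(\tau,u)\\
 =\int\Big(2W\,\Gamma(\tau)+\partial_tW\;Y+\frac{H-3}{n}\,W\tau^2
 +\frac2{n^2}\,Wu\tau\Big).
\end{multline}
\end{theorem}

\begin{proof}
Let $w=s_i\ol{s_i}=n\tau$ and $\zeta_k=s_{ik}\ol{s_i}$. By~\eqref{eq:comm}, we
have $\zeta_k=w_k+u_k$. Consider the globally defined $(1,0)$-form
\[
 V_l=w_k\,\ol{s_k}\,s_l .
\]
Using $s_{l\bar l}=-ns$ and the symmetry of $s_{kl}$, we obtain
\begin{equation}\label{eq:div}
 \dv V=w_{k\bar l}\,\ol{s_k}s_l+w_k\ol{\zeta_k}-n\,w_k\ol{u_k}.
\end{equation}
To compute the first term, note that
$\zeta_{k\bar l}=s_{ik\bar l}\ol{s_i}+s_{ik}\ol{s_{il}}$. The last relation
in~\eqref{eq:comm} and the formula for $u_{k\bar l}$ then give
\[
 \zeta_{k\bar l}\,\ol{s_k}s_l=(H-2)w^2+\zeta_i\ol{\zeta_i},\qquad
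 u_{k\bar l}\,\ol{s_k}s_l=w^2-uw.
\]
We insert the difference into~\eqref{eq:div}, substitute $\zeta_k=w_k+u_k$ and
use $u_k\ol{u_k}=uw$. The result is
\begin{align*}
 \re\dv V&=2w_k\ol{w_k}-(n-3)\re(w_k\ol{u_k})+(H-3)w^2+2uw\\
 &=n^3\Big(2\Gamma(\tau)-\beta\,\Gamma(\tau,u)+\frac{H-3}n\tau^2
 +\frac2{n^2}u\tau\Big).
\end{align*}
Moreover,
\[
 \re(V_lu_{\bar l})=w\re(w_k\ol{u_k})=n^3\tau\,\Gamma(\tau,u),\qquad
 V_l\tau_{\bar l}=n|\tau_k\ol{s_k}|^2=n^3Y.
\]
Hence~\eqref{eq:identity} is the real part of the equation
$n^{-3}\int\dv\big(W(u,\tau)V\big)=0$.
\end{proof}

For chaotic eigenfunctions, the key estimate~\cite[Corollary 4.3]{Ca} reads
$\int\tau^2\leq\int u\tau$ in our notation. We recover it up to a factor
$1-\eps$.

\begin{corollary}\label{cor:chaos}
Every holomorphic section satisfies
\[
 (1-\eps)\int\tau^2\leq\int u\tau=\frac12\int|s|^4.
\]
\end{corollary}

\begin{proof}
Taking $W=1$ gives $\int\Gamma(\tau,u)\geq-\eps\int\tau^2$.
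By~\eqref{eq:basic}, we have $\int\Gamma(\tau,u)=\int\tau(u-\tau)$ and
$\int u\tau=\int\Gamma(u)=\int u(u-\tau)$.
\end{proof}

\section{Fourth Moment Theorems for holomorphic sections}\label{s:main}

\subsection{The main bound}

\begin{theorem}\label{thm:main}
For each $p\geq0$ there is a constant $C_p$, depending only on $p$, with the
following property. Let $\cL$ be a positive line bundle over a compact connected
complex manifold of dimension $n\geq4$, whose associated K\"ahler metric has
holomorphic sectional curvature at least $-\kappa$, with $\kappa\geq0$. Put
$\eps=(3+\kappa)/(n-3)$. Then every normalized holomorphic section $s$ satisfies
\begin{align*}
 \dtv(F,Z)&\leq C_p\big(\Delta_p(s)+C_p\,\eps\big)&&\text{if }p\geq2,\\
 \dtv(F,Z)^2&\leq C_p\big(\Delta_p(s)+C_p\,\eps\big)&&\text{if }0\leq p<2.
\end{align*}
In particular, $\Delta_p(s)\geq-C_p\,\eps$.
\end{theorem}

The case $p=4$ is~\eqref{eq:intro}. For the proof, we compare both sides with
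$\int m(\tau)$ and with the nonnegative quantity
\[
 J=\int\frac{\mathbf 1_{\{1/2\leq\tau\leq2\}}}{1+u}
 \Big(\Gamma(\tau)+\frac{H+\kappa}{n}\Big).
\]
Note that $\int u=\int\tau=1$ for a normalized section.

\begin{proposition}\label{prop:tv}
Every normalized holomorphic section satisfies
\[
 \dtv(F,Z)\leq\int|\tau-1|\qquad\text{and}\qquad
 \dtv(F,Z)\leq C\Big(\int m(\tau)+J+\eps\Big).
\]
\end{proposition}

\begin{proof}
Let $h\in\mathcal B$ with $0\leq h\leq1$, and put $g=\theta_h'=h-Ph$, so that
$|g|\leq1$. Lemma~\ref{lem:first}, applied to $f_h(x)$, gives
$\int\theta_h(u)=\int\tau g(u)$. By Lemma~\ref{lem:stein},
\begin{equation}\label{eq:step1}
 \int h(u)-\E[h(T)]=-\int(\tau-1)g(u).
\end{equation}
In view of~\eqref{eq:tvradial}, this proves the first bound.

For the second bound we use Stein's equation once more. Write $\theta=\theta_g$
and $f=f_g$. As $\int\tau=1$,
\[
 \int(\tau-1)g(u)=\int(\tau-1)\big(\theta'(u)-\theta(u)\big).
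\]
Fix a smooth function $\chi$ with values in $[0,1]$, supported in $[1/2,2]$ and
equal to one near $1$. Its primitive $\rho(t)=\int_1^t\chi(r)\,dr$ satisfies
\[
 |\rho(t)-(t-1)|\leq Cm(t),\qquad|\rho(t)(t-1)|\leq m(t).
\]
Lemma~\ref{lem:first}, applied to $f(x)\rho(t)$, gives
\[
 \int\rho(\tau)\big(\tau\theta'(u)-\theta(u)\big)=-I,
 \qquad\text{where } I=\int\chi(\tau)f(u)\Gamma(\tau,u).
\]
Since $\theta$ and $\theta'$ are bounded by two, it follows that
\begin{equation}\label{eq:step2}
 \Big|\int(\tau-1)g(u)\Big|\leq|I|+C\int m(\tau).
\end{equation}

The integral $I$ is linear in the gradient of $\tau$, and
Theorem~\ref{thm:identity} converts it into quadratic terms. Let $\phi=Pf$, so
that $\phi-\phi'=f$, and take $W(x,t)=\phi(x)\chi(t)$. Then
\[
 \beta W-t\,\partial_xW=\chi(t)\Big(f(x)-\frac3n\phi(x)-(t-1)\phi'(x)\Big),
\]
and~\eqref{eq:identity} becomes
\begin{align*}
 I={}&\int\chi(\tau)\Big(\frac3n\phi(u)+(\tau-1)\phi'(u)\Big)\Gamma(\tau,u)\\
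 &+\int\phi(u)\Big(2\chi(\tau)\Gamma(\tau)+\chi'(\tau)Y
 +\chi(\tau)\frac{H-3}n\tau^2+\frac2{n^2}\chi(\tau)u\tau\Big).
\end{align*}
Both integrands vanish unless $1/2\leq\tau\leq2$. On this set,
$m(\tau)=(\tau-1)^2$, $Y\leq2\Gamma(\tau)$ and
$\Gamma(\tau,u)^2\leq2u\,\Gamma(\tau)$. By Lemma~\ref{lem:stein}, the first
integrand is bounded there in absolute value by
\[
 C\Big(\frac1n+|\tau-1|\Big)\Big(\frac{\Gamma(\tau)}{1+u}\Big)^{1/2}
 \leq C\Big(\frac1{n^2}+m(\tau)+\frac{\Gamma(\tau)}{1+u}\Big).
\]
In the second integral we use $|\phi(u)|\leq4/(1+u)$ and
$|H-3|\leq(H+\kappa)+(3+\kappa)$, which bound it by $C(J+\eps+n^{-2})$. As
$n^{-2}\leq\eps$, we arrive at $|I|\leq C(\int m(\tau)+J+\eps)$. Together
with~\eqref{eq:step1} and~\eqref{eq:step2}, this finishes the proof.
\end{proof}

\begin{proposition}\label{prop:moment}
Let $p=2a\geq0$. Every normalized holomorphic section satisfies
\begin{equation}\label{eq:moment}
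 \int B_a(\tau)+c_a\mathbf 1_{\{a\geq1\}}\,J\leq\Delta_p(s)+\eps\,\Psi_a,
\end{equation}
where $\Psi_a=a!\int\tau^a$ if $a\leq2$ (with $\tau^0=1$), and
$\Psi_a=C_a\int(1+u^a+\tau^a)$ if $a>2$.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1]$ and let $\Phi=\Phi_a(\delta+\cdot)$. This function is
smooth on $[0,\infty)$ and its derivatives have polynomial growth, so all
functions of $(x,t)$ defined below are smooth on $[0,\infty)^2$. Put
\[
 f(x,t)=-\int_0^1\E[\Phi'(rx+tT)]\,dr.
\]
Then $\theta(x,t)=xf(x,t)=\E[\Phi(tT)]-\E[\Phi(x+tT)]$, and~\eqref{eq:ibp} gives
$t\,\partial_x\theta-\theta=\Phi(x)-\E[\Phi(tT)]$. By Lemma~\ref{lem:first},
\[
 \int\Phi(u)-\int\E[\Phi(\tau T)]=\int K\,\Gamma(\tau,u),
\]
where $K(x,t)=-\partial_tf(x,t)=\int_0^1\E[T\,\Phi''(rx+tT)]\,dr$. Now define
the positive weight
\begin{align*}
 W(x,t)&=\frac1\beta\E\big[K(x+tT'/\beta,\,t)\big]\\
 &=\frac1\beta\int_0^1
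 \E\Big[T\big(\delta+rx+t(T+rT'/\beta)\big)^{a-2}\Big]\,dr .
\end{align*}
Applying~\eqref{eq:ibp} to $T'$ shows that $\beta W-t\,\partial_xW=K$. We use
Theorem~\ref{thm:identity}, drop its last term, which is nonnegative, and write
$H-3=(H+\kappa)-n\beta\eps$. This yields
\begin{multline}\label{eq:master}
 \int\Phi(u)+\eps\int\beta W\tau^2\\
 \geq\int\E[\Phi(\tau T)]
 +\int\Big(2W\,\Gamma(\tau)+\partial_tW\;Y+\frac{H+\kappa}nW\tau^2\Big).
\end{multline}
We need three properties of $W$, all uniform in $\delta$.

(a) \emph{The gradient terms are nonnegative.} If $a\geq2$, then
$\partial_tW\geq0$. If $a<2$, differentiation under the expectation shows that
$\partial_tW\leq0$ and $t\,\partial_tW\geq(a-2)W$. In both cases,
\eqref{eq:Y} implies
\[
 2W\,\Gamma(\tau)+\partial_tW\;Y\geq\min\{a,2\}\,W\,\Gamma(\tau)\geq0.
\]

(b) \emph{Upper bound.} If $a\leq2$ and $t>0$, then
\begin{align*}
 \beta W(x,t)\,t^2&\leq t^a\int_0^1\E\big[T(T+rT')^{a-2}\big]\,dr\\
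 &\leq t^a\E\Big[(T+T')^a\int_0^1\frac{T\,dr}{(T+rT')^2}\Big]
 =t^a\E\big[(T+T')^{a-1}\big]=a!\,t^a.
\end{align*}
The resulting bound is trivial for $t=0$. If $a>2$, then $\beta\geq1/4$ gives
$\beta W(x,t)\leq C_a(1+x+t)^{a-2}$. In both cases,
$\int\beta W\tau^2\leq\Psi_a$.

(c) \emph{Lower bound.} Let $a\geq1$ and $1/2\leq t\leq2$. The power in the
definition of $W$ is at least $(T/2)^{a-2}$ if $a\geq2$. If $1\leq a<2$, it is
at least $(1+x)^{-1}(1+2T+8T')^{-1}$. Hence $W(x,t)\geq c_a/(1+x)$.

By (a) and (c), the last integral in~\eqref{eq:master} is at least
$c_a\mathbf 1_{\{a\geq1\}}J$. We insert (b) and let $\delta\to0$, using
dominated convergence if $a>0$ and monotone convergence if $a=0$. This gives
\[
 \int\Phi_a(u)+\eps\Psi_a\geq\int\psi_a(\tau)+c_a\mathbf 1_{\{a\geq1\}}J.
\]
Since $\int\tau=1$, we have $\int\psi_a(\tau)=\E[\Phi_a(T)]+\int B_a(\tau)$,
and~\eqref{eq:moment} follows.
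\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a=p/2$ and $\Delta=\Delta_p(s)$. By~\eqref{eq:moment}, $\int B_a(\tau)$ is
finite. If $a\leq1$, then $\int\tau^a\leq1$ by Jensen's inequality. If $a>1$,
then
\[
 \int\tau^a=1+\frac{a(a-1)}{a!}\int B_a(\tau),\qquad
 \int u^a=a!+a(a-1)\Delta.
\]
So there is a constant $A$, depending only on $p$, such that
$\Psi_a\leq A(1+|\Delta|+\int B_a(\tau))$.

Suppose first that $A\eps>1/2$. Jensen's inequality gives
$\Delta\geq\Phi_a(1)-\psi_a(1)$. Hence $\Delta+C_p\eps\geq1$ for a large enough
$C_p\geq1$, and there is nothing to prove.

If $A\eps\leq1/2$, then~\eqref{eq:moment} implies
\[
 \frac12\int B_a(\tau)+c_a\mathbf 1_{\{a\geq1\}}J
 \leq\Delta+\frac12|\Delta|+A\eps.
\]
The right hand side equals $\frac12(\Delta+2A\eps)$ if $\Delta<0$, and it is at
most $\frac32(\Delta+2A\eps)$ otherwise. By~\eqref{eq:bregman}, we conclude that
\[
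 0\leq\int m(\tau)+\mathbf 1_{\{p\geq2\}}J\leq C_p(\Delta+2A\eps).
\]
For $p\geq2$, the second bound of Proposition~\ref{prop:tv} now gives the claim.
For $p<2$, we use the first bound. Splitting according to whether
$|\tau-1|\leq1$, and noting that $\int m(\tau)\leq\int|\tau-1|\leq2$, we get
\[
 \dtv(F,Z)\leq\Big(\int m(\tau)\Big)^{1/2}+\int m(\tau)
 \leq3\Big(\int m(\tau)\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{remark}
Compactness was used only to bound the integrands and to apply the divergence
theorem. On a complete manifold, the latter holds for integrable vector fields
with integrable divergence~\cite{Gaf}. Theorem~\ref{thm:main} therefore remains
true on complete manifolds of finite volume and bounded curvature, provided that
$s$ and its first two covariant derivatives are bounded, and allowing
$\Delta_0(s)=+\infty$.
\end{remark}

\subsection{Consequences}

\begin{corollary}
Under the standing assumption, every normalized holomorphic section satisfies
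the four inequalities~\eqref{eq:explicit}.
\end{corollary}

\begin{proof}
For $p\leq2$, Proposition~\ref{prop:moment} and $\int\tau^{p/2}\leq1$ give
$\Delta_p(s)\geq-(p/2)!\,\eps$. Take $p=0,1,2$. The bound on the fourth moment
is trivial if $\eps\geq1$. Otherwise, it follows from Corollary~\ref{cor:chaos}
and $\int\tau^2\geq1$.
\end{proof}

\begin{corollary}
Let $s^{(j)}$ be normalized holomorphic sections over manifolds $M_j$ that
satisfy the standing assumption, with $(1+\kappa_j)/n_j\to0$. Let $F_j$ be the
associated random variables. The following assertions are equivalent.
\begin{enumerate}[(i)]
\item $F_j\to Z$ in distribution.
\item $F_j\to Z$ in total variation.
\item $\E[|F_j|^p]\to\E[|Z|^p]$ for some $p\in(0,2)$.
\end{enumerate}
They hold as soon as $\limsup_j\Delta_p(s^{(j)})\leq0$ for some $p\geq0$, in
particular if $\E[|F_j|^4]\to2$.
\end{corollary}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by uniform integrability. The
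rest follows from Theorem~\ref{thm:main}.
\end{proof}

Next, we show that the Gaussian values are nearly attained, so that the flattest
sections must have a nearly Gaussian value distribution.

\begin{corollary}
Let $p\geq0$ and $n\geq4$. Consider either a bundle as in
Example~\ref{ex:poly}, or the power $\cL^k$ of an arbitrary positive line bundle
over $M$, with $k\geq k_0(M,\cL,p)$. Then the infimum of $\Delta_p$ over all
normalized holomorphic sections satisfies
\[
 -\frac{C_p}n\leq\inf\Delta_p\leq\frac1n.
\]
Every such section with $\Delta_p(s)\leq\inf\Delta_p+1/n$ satisfies
$\dtv(F,Z)\leq C_p/n$ if $p\geq2$, and $\dtv(F,Z)\leq C_p/\sqrt n$ if $p<2$.
\end{corollary}

\begin{proof}
In both cases we can take $\kappa\leq1$, so that $\eps\leq16/n$. By
Theorem~\ref{thm:main}, only the upper bound on the infimum needs proof. Let
$s^1,\dots,s^N$ be an orthonormal basis of the holomorphic sections and put
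$\sigma=N^{-1}\sum_j|s^j|^2$. Choose $s$ uniformly on the unit sphere of their
span, and let $G$ be an independent average of $N$ independent standard
exponentials. Then $\sqrt G\,s$ is a Gaussian section, and $G|s(x)|^2$ has the
law of $\sigma(x)T$. By Jensen's inequality with respect to $G$, the mean of
$\Delta_p(s)$ is at most $\int\psi_{p/2}(\sigma)-\psi_{p/2}(1)$. In
Example~\ref{ex:poly}, $\sigma=1$ by homogeneity. For $\cL^k$, we have
$\sigma\to1$ uniformly as $k\to\infty$, by the asymptotics of the Bergman kernel
on the diagonal~\cite{Ze}.
\end{proof}

\begin{example}
By~\eqref{eq:theta}, the theta function of a principally polarized abelian
variety $\C^n/\Lambda$ with $n\geq4$ satisfies
\[
 \dtv(F,Z)\leq C\Big(\sum_{\lambda\in\Lambda\setminus\{0\}}e^{-\pi|\lambda|^2}
 -1+\frac Cn\Big).
\]
Choose $\Lambda$ according to the invariant probability measure on
$\mathrm{Sp}_{2n}(\R)/\mathrm{Sp}_{2n}(\mathbb Z)$. By Siegel's mean value
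formula for symplectic lattices (see~\cite{MS}), the sum has mean
$\int_{\R^{2n}}e^{-\pi|x|^2}dx=1$. On average over the moduli space, the value
distribution of the theta function is therefore within $C/n$ of the Gaussian law
in total variation.
\end{example}

Corollary~\ref{cor:chaos} also yields a counterpart of the multivariate
bound~\cite[Theorem 4.6]{Ca} that needs no chaos assumption. We write
$\mathcal W_2$ for the quadratic Wasserstein distance on $\C^d$.

\begin{theorem}
In addition to the standing assumption, let $n>6+\kappa$, so that $\eps<1$. Let
$s^1,\dots,s^d$ be orthonormal holomorphic sections of $\cL$, let
$\mathbf F=(F_1,\dots,F_d)$ be the associated random vector on $X$, and let
$\mathbf Z\sim C\mathcal N_d(0,\Id_d)$. Then
\[
 \mathcal W_2(\mathbf F,\mathbf Z)^2
 \leq\frac{\E[\|\mathbf F\|^4]}{1-\eps}-\E[\|\mathbf Z\|^4].
\]
\end{theorem}

\begin{proof}
Let $S$ be the Hermitian matrix with entries $S_{jk}=2\Gamma(F_j,F_k)$. For
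$\alpha\in\C^d$, the function $\tau$ of the section $\sum_j\alpha_js^j$ is
$\sum_{j,k}\alpha_j\ol{\alpha_k}S_{jk}$, and its integral is $\|\alpha\|^2$. By
Corollary~\ref{cor:chaos},
\[
 \int\Big(\sum_{j,k}\alpha_j\ol{\alpha_k}(S_{jk}-\delta_{jk})\Big)^2
 \leq\frac1{2(1-\eps)}\int\Big|\sum_j\alpha_js^j\Big|^4-\|\alpha\|^4.
\]
Averaging over $\alpha\sim C\mathcal N_d(0,\Id_d)$ gives
\[
 \int\Big(\|S-\Id_d\|_{\mathrm{HS}}^2+(\operatorname{tr}S-d)^2\Big)
 \leq\frac{\E[\|\mathbf F\|^4]}{1-\eps}-\E[\|\mathbf Z\|^4].
\]
The real vector $\mathbf U=\sqrt2(\re\mathbf F,\im\mathbf F)$ is centered and
satisfies $\LL\mathbf U=-\mathbf U/2$. By integration by parts, the conditional
expectation of the matrix $(2\Gamma(U_j,U_k))_{j,k}$ given $\mathbf U$ is a
Stein kernel for $\mathbf U$. As $\Gamma(\ol{F_j},F_k)=0$, this matrix has the
blocks $\re S$ on the diagonal and $\mp\im S$ off the diagonal. Its squared
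Hilbert--Schmidt distance to the identity is thus
$2\|S-\Id_d\|_{\mathrm{HS}}^2$. By~\cite[Proposition 3.1]{LNP}, the
$\mathcal W_2$ distance of a centered law to the standard real Gaussian is at
most the $L^2$ Hilbert--Schmidt distance of a Stein kernel to the identity.
Rescaling by $\sqrt2$, we get
$\mathcal W_2(\mathbf F,\mathbf Z)^2\leq\int\|S-\Id_d\|_{\mathrm{HS}}^2$.
\end{proof}

\subsection{Optimality}

The three parts of the last result show, respectively, that the order $1/n$
in~\eqref{eq:intro}, the linear rate and the range $\kappa=o(n)$ cannot be
improved.

\begin{proposition}\hfill
\begin{enumerate}[(i)]
\item For $\mathcal O(1)$ over $\CP^n$ with the Fubini--Study metric, every
normalized holomorphic section has $\int|s|^4=2-2/(n+2)$.
\item For each $k\geq1$, there are normalized holomorphic sections of
$\mathcal O(2)$ over $\CP^n$, with the Fubini--Study metric, such that
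$\E[|F_n|^4]\to2+2/k$ and $\liminf_n\dtv(F_n,Z)\geq1/(Ck)$.
\item For each $\eta>0$, there are positively curved metrics on $\mathcal O(1)$
over $\CP^n$, $n\geq6$, with $\kappa\leq\eta n$, and normalized holomorphic
sections such that $\E[|F_n|^4]\to2$ while $F_n$ converges to a non-Gaussian
law. There are also such metrics and sections with $\lim_n\E[|F_n|^4]<2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The variable $u/(n+1)$ has the Beta$(1,n)$ distribution.

(ii) For $n\geq2k$, normalize the polynomial $\sum_{j=1}^kz_{2j-1}z_{2j}$. As
$n\to\infty$, finitely many coordinates of a uniform unit vector, multiplied by
$\sqrt n$, converge with all moments to independent copies of $Z$. So $F_n$
converges, in law and with all moments, to $\sqrt G\,Z$, where $G$ is an
independent average of $k$ independent standard exponentials. The limit has
fourth moment $2+2/k$. Testing with $h(x)=e^{-x}$ and using the Cauchy--Schwarz
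inequality, we get
\[
 \liminf_n\dtv(F_n,Z)\geq\E\Big[\frac{(G-1)^2}{4(1+G)}\Big]
 \geq\frac{\E[(G-1)^2]^2}{4\E[(G-1)^2(1+G)]}=\frac1{8(k+1)}.
\]

(iii) We use the momentum description of unitarily invariant metrics
(see~\cite{HS}). Let $b$ be smooth and supported in $[1,3]$, with $|b|\leq1/2$,
and put
\[
 \Theta(x)=x(1-x)\big(1+b(n(1-x))\big),\qquad0<x<1.
\]
Let $x(t)$ solve $x'=\Theta(x)$ with $x(0)=1/2$, and let $\varphi(t)$ be a
primitive of $x(t)$. On the chart $\C^n=\{z_0\neq0\}$, put $t=\log|z|^2$ and
give the section $z_0$ the squared norm $e^{-\varphi(t)}$. Near $t=-\infty$ and
near $t=\infty$, $\varphi$ has the form $\log(1+\lambda e^t)+\text{const}$. We
thus obtain a smooth, positively curved metric on $\mathcal O(1)$.

The K\"ahler metric has the eigenvalue $\Theta e^{-t}$ in the radial complex
direction and $xe^{-t}$ in the orthogonal ones. Differentiating it at a point
$(r,0,\dots,0)$ shows that a unit vector whose radial component has squared
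length $\alpha$ has holomorphic sectional curvature
\[
 -\Theta''\alpha^2+4\,\frac{\Theta-x\Theta'}{x^2}\,\alpha(1-\alpha)
 +2\,\frac{x-\Theta}{x^2}\,(1-\alpha)^2.
\]
For $b=0$ this equals $2$. With $y=n(1-x)$, the perturbation of $\Theta$ is
$xy\,b(y)/n$, and it is supported in $\{x\geq1/2\}$. So we can take
$\kappa=Cn\|b\|_{\mathcal C^2}$, which is at most $\eta n$ for small $b$.

Under $\mu$, the variable $x$ has density $nx^{n-1}$. Hence $y$ converges to
$T$, in law and with all moments. From $d\varphi=x\,dx/\Theta$ we see that
$e^{-\varphi}$ is proportional to the increasing function
\[
 U(y)=A\,y\exp\Big(-\int_0^y\frac{b(v)}{v(1+b(v))}\,dv\Big),
\]
where we choose $A$ such that $\E[U(T)]=1$. For the normalized section,
therefore, $|F_n|^2\to U(T)$ in law and with all moments. As $U$ is increasing,
this limit is exponential only if $U(y)=y$, that is, only if $b=0$.

If $b\geq0$ and $b\neq0$, then $U(y)/y$ is nonincreasing and not constant. So
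$U(y)-y$ changes sign from positive to negative at some point $y_0$, and
\[
 \E[U(T)^2]-2=\E\big[(U(T)-T)(U(T)+T-2y_0)\big]<0.
\]
This proves the second claim. If $b\leq0$ and $b\neq0$, the inequality is
reversed. Finally, take two small nonnegative bump functions $b_1,b_2$ with
disjoint supports. By continuity, there is $r\in(0,1)$ such that
$b=rb_1-(1-r)b_2\neq0$ gives $\E[U(T)^2]=2$. This proves the first claim.
\end{proof}

\end{document}
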